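# The Capacity Pre-Log of Many-User Asynchronous Unsourced Multiple Access with Worst-Case Real-Valued Delays

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study the Gaussian asynchronous unsourced multiple-access channel (AUMAC) with ideal band-limited pulses and real-valued delays. The $K$ users share one codebook and are delayed by at most $D$ symbols. They must be decoded after $n$ channel uses, with per-user error at most $\epsilon\in(0,1)$ for every delay pattern. Let $K/n\to\mu>0$ and $D/n\to\alpha<1$, with $D$ bounded away from zero. Let the codeword energy satisfy $E\to\infty$ and $E=O(n)$, which includes fixed power. Put $\rho=(1-\epsilon)\mu/(1-\alpha)$. For $\rho<1$, we prove that the largest number of messages $M^*$ satisfies

$$\log\frac{M^*}{K}\sim\frac{\frac12\log E}{\log\frac1{1-\rho}} .$$

For $\rho\ge1$, the pre-log is zero. Both statements hold with or without delay information at the receiver. The synchronous pre-log is $1/\rho$, so asynchrony causes a first-order loss at every load. Our code also applies to integer delays, where it improves the known bound at first order. The converse requires fractional delays.

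## I. Introduction

Machine-type networks serve many devices, each of which occasionally sends a short message. The unsourced multiple-access channel (UMAC) of [1] models such networks by a common codebook, a list decoder, and a per-user probability of error (PUPE). Its central scaling lets the number of users grow in proportion to the blocklength [1], [2].

So many devices are hard to align in time. For a fixed number of users, delays that are small relative to the blocklength leave the capacity region unchanged [3], and symbol asynchrony is treated in [4]. For massive access, the schemes in [5], [6] use a cyclic prefix to turn delays into phase rotations, and [7] gives a recent construction. The authors of [8] show that frame asynchrony can even simplify unsourced coding.

The closest work is that of Wu, Lin, Mross and Jorswieck [9]. They formulate the AUMAC with worst-case integer delays and a decoding deadline, and they bound the PUPE of i.i.d. Gaussian codebooks. They identify two difficulties: late codewords are received only in part, and delays destroy the permutation invariance of the UMAC. In [10], they remove the deadline and the receiver's knowledge of the delays. Both papers give achievability bounds, so they do not decide which losses are due to the channel and which to the code. We know of no published converse that settles this.

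We determine the loss to first order when the number of users is linear in $n$ and the energy grows, at most linearly in $n$. The model is that of [9], except that delays need not be whole symbols. The pre-log falls from $1/\rho$ to $1/\log\frac1{1-\rho}$, where $\rho$ is the number of decoded users per usable channel use, and it vanishes for $\rho\ge1$. Any fixed fraction of a symbol of timing uncertainty already causes this loss. Longer delays matter only through the deadline.

The optimal code uses periodic codewords on many amplitude levels. The converse applies to all codebooks and rests on a two-sided estimate of the output entropy by an expected determinant.

Several ingredients are borrowed. That an unknown real parameter occupies one dimension is familiar from noncoherent fading [11], and the condition $\mu<1$ appears in the fading achievability bound of [12]. Bounding an entropy through a Jacobian and Bézout's theorem follows [13]. We also use a real-rootedness theorem from [14] and adapt an induction of Gurvits [15].

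*Notation:* Logarithms are natural, $j=\sqrt{-1}$, $[k]=\{1,\dots,k\}$, and $\operatorname{sinc}t=\sin(\pi t)/(\pi t)$. We write $H$, $h$ and $I$ for entropy, differential entropy and mutual information. Matrices are bold, and $\preceq$ is the positive semidefinite order. Landau symbols refer to $n\to\infty$. Their constants never depend on the codebook, the messages or the delays.

## II. System Model and Preliminaries

A codeword $x\in\mathbb R^n$ with $\|x\|^2\le E$ is sent as the waveform $x(t)=\sum_{p=1}^n x_p\operatorname{sinc}(t-p)$. The $K$ messages $W_i$ are independent and uniform on $[M]$.

**Definition 1.** A delay vector is a real vector $d^K$ with $0=d_1\le d_2\le\dots\le d_K\le D$.

The receiver observes

$$Y_\ell=\sum_{i=1}^K x_{W_i}(\ell-d_i)+Z_\ell,\qquad \ell\in[n],\tag{1}$$

where the $Z_\ell\sim\mathcal N(0,1)$ are independent.

**Remark 1.** For integer $d$, the sample $x(\ell-d)$ equals $x_{\ell-d}$ if $\ell-d\in[n]$ and is zero otherwise. Thus (1) restricted to integer delays is exactly the channel of [9], with power constraint $E/n$.

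**Definition 2.** An $(n,M,\epsilon,K,D,E)$-code consists of codewords $x_1,\dots,x_M$ of energy at most $E$ and a decoder that maps $(Y^n,d^K)$ to a list $\mathcal L$ of at most $K$ messages, such that

$$\sup_{d^K}\ \frac1K\sum_{i=1}^K\Pr\big(W_i\notin\mathcal L\ \text{ or }\ W_i=W_{i'}\text{ for some }i'\ne i\ \big|\ d^K\big)\le\epsilon .$$

We fix $\epsilon\in(0,1)$ and consider the regime

$$K/n\to\mu\in(0,\infty),\qquad D/n\to\alpha\in[0,1),\qquad E\to\infty,\qquad E=O(n).\tag{2}$$

Define

$$\bar\alpha=1-\alpha,\qquad A=\tfrac12\log E,\qquad \rho=\frac{(1-\epsilon)\mu}{\bar\alpha},\qquad
\beta^*(\rho)=\begin{cases}1/\log\frac1{1-\rho},&\rho<1,\\ 0,&\rho\ge1.\end{cases}$$

An unordered list carries about $\log(M/K)$ nats per user. The *pre-log* is the best limiting ratio of this quantity to $A$, taken to be zero if no positive ratio is achievable.

## III. Main Results

We begin with achievability. A single codebook serves all delay vectors.

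**Theorem 1.** Assume (2) and $\rho<1$. For every $\beta<\beta^*(\rho)$ and all large $n$, there is an $(n,M,\epsilon,K,D,E)$-code with $\log(M/K)\ge\beta A$. Its decoder does not use $d^K$.

The proof is in Appendix A. Each nonzero codeword consists of boundedly many harmonics of one fundamental frequency, so a delay of any length acts on it through a single phase. The message selects the fundamental, the amplitude level and the coefficients.

No code has a larger pre-log, even with delay information.

**Theorem 2.** Assume (2) and $D\ge\eta$ for a constant $\eta>0$. With real-valued delays as in Definition 1, every sequence of $(n,M,\epsilon,K,D,E)$-codes satisfies

$$\limsup_{n\to\infty}\frac{\log(M/K)}{A}\le\beta^*(\rho).$$

The proof is in Appendix B. The following picture explains the formula. Put $b=\log(M/K)$, and lower the noise amplitude $e^s$ from $e^A$ to $1$. Each unit decrease of $s$ reveals at most $\bar\alpha n$ new nats. Once a user is decodable, its delay takes one of these nats at every further step. If $\bar\alpha n\,g(s)$ users are decodable at level $s$, then $-b\,g'\le1-g$. Integration gives $\rho\le1-e^{-A/b}$.

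The two theorems cover fixed power. They also give the high-payload energy exponent when the energy is held fixed as $n\to\infty$.

**Corollary 1.** Let $K$ and $D$ be as in (2), with real-valued delays and $D\ge\eta>0$.

1. If $E=nP$ for a fixed $P>0$ and $\rho<1$, the largest number of messages satisfies
$$\log M^*=\Big(1+\frac{1}{2\log\frac1{1-\rho}}\Big)\log n+o(\log n).$$
2. Let $E^*(b)$ be the infimum of the constants $E$ for which codes with $\log(M/K)\ge b$ exist for all large $n$. As $b\to\infty$, the ratio $\log E^*(b)/(2b)$ tends to $\log\frac1{1-\rho}$ if $\rho<1$, and to $\infty$ if $\rho\ge1$.

The next statement supplies the synchronous benchmark, which is the case $D=0$. It also shows that fractional delays cannot be dropped from Theorem 2 as stated.

**Proposition 1.** Assume (2). If delays are restricted to integers and $\log(1+D)=o(A)$, the pre-log is $1/\rho$ for every $\rho>0$.

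Both statements are proved in Appendix D.

**Remark 2.** Theorem 1 holds in particular for the integer model of [9]. When $K-1$ users have delay $D$, the saddlepoint condition of [9, Thm. 1] forces $(K-1)\log M<\frac{n-D}2\log(1+KE/n)$. Its collision term forces $M\ge K(K-1)/2$. At fixed power, that bound therefore gives at most $\log M\sim\frac{\bar\alpha}{2\mu}\log n$, and it is void for $\mu>\bar\alpha/4$. Theorem 1 applies for all $\rho<1$. Since $\beta^*(\rho)>1/\rho-1$, it exceeds that value by more than $\frac12\log n$ nats per user for large $n$.

## IV. Numerical Results

Table I evaluates the limits. The single-level row is the code of Appendix A with only one amplitude level. The last row is the factor by which asynchrony multiplies the required energy in decibels at high payload, for equal $\rho$. These are asymptotic values, not finite-blocklength predictions.

**Table I. Pre-log versus load.**

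| $\rho$ | 0.1 | 0.25 | 0.5 | 0.75 | 0.9 | 0.99 | 1.5 |
|---|---|---|---|---|---|---|---|
| Synchronous, $1/\rho$ | 10 | 4 | 2 | 1.33 | 1.11 | 1.01 | 0.67 |
| Asynchronous, $\beta^*(\rho)$ | 9.49 | 3.48 | 1.44 | 0.72 | 0.43 | 0.22 | 0 |
| Single level, $1/\rho-1$ | 9 | 3 | 1 | 0.33 | 0.11 | 0.01 | – |
| Energy factor, $1/(\rho\beta^*)$ | 1.05 | 1.15 | 1.39 | 1.85 | 2.56 | 4.65 | $\infty$ |

At low load, $\beta^*(\rho)=1/\rho-1/2+O(\rho)$, so each user loses about $\frac14\log E$ nats. Near $\rho=1$, almost the whole pre-log comes from using unequal amplitudes.

## V. Conclusions

For band-limited pulses and worst-case real delays, we found the exact pre-log of the AUMAC in regime (2). The deadline removes $\alpha n$ channel uses. The saving of $\log K$ nats per user that comes from decoding an unordered list survives asynchrony. The remaining loss is one dimension per decoded user at every finer amplitude scale, and it confines a positive pre-log to $\rho<1$. Knowing the list of delays does not change the pre-log.

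For delays restricted to integers with $D=\alpha n$ and $\alpha>0$, we prove only achievability. The exact pre-log of that model remains open.

## Appendix A: Proof of Theorem 1

We split the band into blocks of harmonics, code each block at random, and then fix one codebook for all delays.

### 1) Parameters

Fix $0<\beta<\beta'<\beta^*(\rho)$. Choose the following constants in order.

- Choose a rational $\rho'$ with $\rho<\rho'<\min\{1,\mu/\bar\alpha\}$ and $\beta'\log\frac1{1-\rho'}<1$.
- Choose $J$ such that, with $\kappa=\rho'/J$, we have $c:=\beta'\sum_{a=1}^J\frac{\kappa}{1-a\kappa}<1$. This is possible because the sum tends to $\log\frac1{1-\rho'}$.
- Choose $0<\delta<\min\{\epsilon,\bar\alpha\}/3$ such that $\rho_\delta:=\frac{(1-\epsilon+3\delta)\mu}{(1-\delta)^2(\bar\alpha-3\delta)}<\rho'$.
- Choose $L$ such that $m_*:=2L\kappa$ is an integer, and every binomial variable with mean at most $L(\rho_\delta+\rho')/J$ reaches $m_*$ with probability at most $\delta/J$. Chebyshev's inequality permits this.

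Define levels by $u_0=0$ and

$$u_a-u_{a-1}=\frac{\kappa\beta'A}{1-(J-a+1)\kappa},\qquad a\in[J].\tag{3}$$

Then $e^{2u_J}=E^c$, which is both $o(E)$ and $o(n)$. Put $N=\lfloor(\bar\alpha-3\delta)n\rfloor$ and $N'=\lfloor(1-\delta)N/2\rfloor$. All lemmas are proved in Appendix C.

**Lemma 1.** There is an integer $H_0=H_0(L,\delta)$ with the following property. For large $N'$, all but at most $\delta N'$ elements of $[N']$ can be partitioned into blocks $\{h_1\nu_0,\dots,h_L\nu_0\}$, with integers $\nu_0$ and $1\le h_1<\dots<h_L\le H_0$ that depend on the block.

We use $N_B=\lceil(1-\delta)N'/L\rceil$ of these blocks.

### 2) Encoder

Assign $M_0=\lceil e^{\beta A}\rceil$ messages to each pair of a block and a level $a\in[J]$. For such a message $w$, write $u(w)=u_a$. Draw $c_w\in\mathbb C^L$ with independent entries, uniform on the disc of radius $e^{u(w)}$ about zero, independently over $w$. The codeword is

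$$x_{w,p}=\frac2{\sqrt N}\operatorname{Re}\sum_{l=1}^L c_{w,l}\,e^{2\pi jh_l\nu_0p/N},\qquad p\in[n].$$

Its energy is $O(e^{2u_J})\le E$. Add messages with the zero codeword until

$$M=\lceil N_BJM_0/(1-\epsilon+3\delta)\rceil .$$

Then $\log(M/K)=\beta A+O(1)$, which suffices because $\beta<\beta^*(\rho)$ is arbitrary. The mean number of users in a given block and level tends to $2L\rho_\delta/J$.

### 3) Decoder

The receiver keeps the $N$ samples that follow time $\lceil D+\delta n\rceil$. For these, $t=\ell-d_i\in[\delta n,n-\delta n]$. For such $t$ and $|\omega|\le(1-\delta)\pi$,

$$\sum_{p=1}^ne^{j\omega p}\operatorname{sinc}(t-p)=e^{j\omega t}+O(1/n).\tag{4}$$

Indeed, the sum over $\mathbb Z$ is the Fourier series of $\omega\mapsto e^{j\omega t}$. The tails are $O(1/n)$ by Abel summation, because the partial sums of $(-e^{j\omega})^p$ are bounded.

The receiver computes $N^{-1/2}\sum_\ell Y_\ell e^{-2\pi j\nu\ell/N}$ for $\nu\in[N']$. On one block this gives

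$$y=\sum_{i\text{ in the block}}\mathbf U(\vartheta_i)c_{W_i}+z+e,\qquad \mathbf U(\vartheta)=\operatorname{diag}\big(e^{-2\pi jh_l\vartheta}\big)_{l\in[L]},$$

where $\vartheta_i=\nu_0d_i/N\bmod1$. The noise satisfies $\mathbb E\|z\|^2=L$, and $e$ comes from the error in (4).

Summed over all users, that error is $O(e^{u_J}n^{-1/2})$ per sample, so its total energy is $o(n)$. Hence $\|e\|\le1$ in all but $o(n)$ blocks, whatever the messages and delays.

Call a set $\mathcal W$ of messages of one block *admissible* if it has at most $m_*$ messages on each level. Put $r_0=1+\sqrt{L/\delta}$. The block decoder outputs $\mathcal W$ if it is the unique admissible set with

$$\Big\|y-\sum_{w\in\mathcal W}\mathbf U(\vartheta_w)c_w\Big\|\le r_0\quad\text{for some phases }(\vartheta_w).$$

Otherwise it outputs nothing. The combined list has at most $N_BJm_*\le\rho'N<K$ entries.

### 4) Error analysis

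Call an admissible set with given phases *$r$-confusable* if its sum $\sum_w\mathbf U(\vartheta_w)c_w$ lies within distance $r$ of the sum of a different admissible set with some phases.

**Lemma 2.** For each constant $r$, a fixed admissible set with fixed phases is $r$-confusable with probability $o(1)$ over the codebook. The bound is uniform in the block, the set and the phases.

Consider a tuple of delays that are multiples of $1/n$ in $[0,D]$, each labeled by a level, with at most $m_*$ entries per level. There are only polynomially many such labeled tuples.

For each tuple and each block, consider the fraction of assignments of distinct messages, with the prescribed levels, that are $(2r_0+1)$-confusable. These fractions lie in $[0,1]$, are independent across blocks, and have mean $o(1)$. By Hoeffding's inequality and a union bound, some codebook makes their average over the blocks $o(1)$ for all labeled tuples at once. Fix this codebook.

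Rounding delays to multiples of $1/n$ moves an admissible sum by $o(1)$. The same conclusion therefore holds for $2r_0$-confusability at all real delays.

Now fix any delay vector and any user. The user is decoded without collision unless one of the following occurs.

1. Its codeword is one of the added zeros. This has probability $\epsilon-3\delta+o(1)$.
2. Some level of its block has more than $m_*$ users. This has probability at most $\delta$.
3. Its block has $\|z\|>\sqrt{L/\delta}$. This has probability at most $\delta$.
4. Case 2 does not occur, but two users in its block have the same message. This has probability $O(1/M_0)$.
5. The messages in its block are distinct, admissible and $2r_0$-confusable. The index of the block is uniform and independent of the set of users in it and of their levels. By the choice of the codebook, this case has probability $o(1)$.
6. Case 2 does not occur, but $\|e\|>1$. This affects only $o(n)$ users in total.

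The PUPE is thus at most $\epsilon-\delta+o(1)$, uniformly in $d^K$. ∎

## Appendix B: Proof of Theorem 2

We may assume $\eta\le1$. Put $b=\log(M/K)$ and pass to a subsequence on which $b/A\to\beta\in(0,\infty]$. If there is none, the theorem holds. We show that $\beta<\infty$ and $\rho\le1-e^{-1/\beta}$, which proves the theorem for every $\rho$.

### 1) Random delays

Give one user delay zero, and index the others by $[m]$, where $m=K-1$. Let $\theta_1,\dots,\theta_m$ be independent and uniform on $[0,1]$. Let $\bar\theta_i$ be $\theta_i$ rounded down to a multiple of $1/\lceil\sqrt E\rceil$. User $i$ has delay $D-\eta\bar\theta_i$ and contributes $\xi_{W_i}(\bar\theta_i)$, where

$$\xi_w(\theta)=\big(x_w(\ell-D+\eta\theta)\big)_{\ell\in[n]} .$$

The messages remain i.i.d. after the users are sorted by delay, so the PUPE is at most $\epsilon$. The sorted delay vector, which the decoder knows, has entropy at most $\lceil\sqrt E\rceil\log K=o(n)$.

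Write $W=(W_1,\dots,W_m)$ and $f=b\,|\{i\in[m]:W_i\in\mathcal L\}|$. If $W$ and $\mathcal L$ were independent, we would have $\mathbb E e^f\le(1+Ke^b/M)^m=2^m$. The Donsker–Varadhan inequality gives $I(W;\mathcal L)\ge b((1-\epsilon)K-1)-m\log2$. Removing the undelayed user and paying for the sorted delays, we obtain

$$I\Big(W;\sum_{i=1}^m\xi_{W_i}(\bar\theta_i)+Z\Big)\ge b\big((1-\epsilon)K-1\big)-O(n).\tag{5}$$

### 2) Reduction to polynomial curves

Let $q=\lceil n^{2/3}\rceil$. Define the $n\times n$ matrix $\mathbf T$ by $(\mathbf Tv)_\ell=v_\ell-v_{\ell-2}$, with $v_0=v_{-1}=0$. It is lower triangular with unit diagonal, and $\|\mathbf T\|\le2$.

**Lemma 3.** There are an integer $1\le k=o(A)$, a matrix $\mathbf C$ with $\|\mathbf C\|=O(1)$, and polynomial maps $\gamma_w:[0,1]\to\mathbb R^n$ of degree at most $k$ with the following properties, uniformly in $w$ and $\theta$.

- (a) $\|\xi_w'\|\le\pi\sqrt E$, $\|\xi_w-\gamma_w\|\le1$, and $\|\gamma_w\|+\|\gamma_w'\|=O(\sqrt E)$.
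- (b) The subvector of $\mathbf T\gamma_w$ with indices $3\le\ell\le D-q-1$ has norm $O(1)$.
- (c) The subvector of $\mathbf T\gamma_w-\mathbf C\gamma'_w$ with indices $q<\ell\le n-q$ has norm $O(1)$.

Define

$$S=\sum_{i=1}^m\gamma_{W_i}(\theta_i),\qquad Y^{(s)}=S+e^sZ,\qquad G(s)=I(W;Y^{(s)}).$$

Then $G(s)=I(S;Y^{(s)})-I(S;Y^{(s)}|W)$. For $s<s'$, data processing and $h(Y^{(s)})\le h(Y^{(s')})$ give

$$0\le G(s)-G(s')\le I(S;Y^{(s)})-I(S;Y^{(s')})\le n(s'-s).\tag{6}$$

The difference $\Delta=\sum_i\xi_{W_i}(\bar\theta_i)-S$ is a sum of independent vectors of norm at most $\pi+1$. Hence $\operatorname{tr}\operatorname{Cov}\Delta=O(n)$. Split $Z=Z'+Z''$ into independent Gaussian parts of variance $1/2$ per entry. The left side of (5) is at most

$$I(W;S+Z')+h(\Delta+Z'')-h(Z'')\le G(0)+O(n),$$

by (6) and the Gaussian entropy bound. The same bound gives $G(A)\le\operatorname{tr}\operatorname{Cov}(S)/(2E)$. Therefore

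$$G(0)\ge b\big((1-\epsilon)K-1\big)-O(n),\qquad G(A)=O(n).\tag{7}$$

By (6) and (7), $b=O(A)$, so $\beta<\infty$. All estimates below are uniform in $0\le s\le s'\le A$.

### 3) Entropy and expected determinants

Fix the messages of a set $\mathcal S\subseteq[m]$. With expectations over the $\theta_i$ only, define

$$V_i=e^{-s}\gamma_{W_i}(\theta_i),\qquad \boldsymbol\Gamma=\mathbf I+\sum_{i\in\mathcal S}V_iV_i^{\top},$$

$$F_s(\mathcal S)=\mathbb E\det\boldsymbol\Gamma,\qquad \mathbf Q_{\mathcal S}=\frac{\mathbb E[(\det\boldsymbol\Gamma)\,\boldsymbol\Gamma^{-1}]}{F_s(\mathcal S)} .$$

Note that $\mathbf 0\preceq\mathbf Q_{\mathcal S}\preceq\mathbf I$. For a message $w$, put

$$\lambda_{\mathcal S}(w)=e^{-2s}\int_0^1\gamma_w^{\top}\mathbf Q_{\mathcal S}\gamma_w\,d\theta .$$

The rank-one update formula gives

$$F_s(\mathcal S\cup\{i\})=F_s(\mathcal S)\big(1+\lambda_{\mathcal S}(W_i)\big),\qquad i\notin\mathcal S.\tag{8}$$

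**Lemma 4.** For fixed messages, let $X=\sum_{i\in\mathcal S}V_i+Z$.

- (a) We have $h(X)-h(Z)\ge\frac12\log F_s(\mathcal S)-O(nk)$.
- (b) If $U$ is independent of $(\theta_i)_{i\in\mathcal S}$ and $Z$, with covariance $\mathbf B$, then
$$h(U+X)-h(Z)\le\tfrac12\log F_s(\mathcal S)+\tfrac12\operatorname{tr}(\mathbf Q_{\mathcal S}\mathbf B)+O(nk).$$

In this appendix, let $J=\lceil\sqrt{A/k}\rceil$, so that $J\to\infty$ and $Jk=o(A)$. Put $m_1=m-\lceil m/J\rceil+1$. Averaging now over the messages, define

$$\phi(s)=\tfrac12\mathbb E\log F_s([m_1]),\qquad r(s)=-\phi'(s).$$

By (8), each further user multiplies $F_s$ by a factor between $1$ and $O(E)$. Lemma 4 with $U=0$ therefore gives

$$I(S;Y^{(s)}|W)=\phi(s)+o(nA).\tag{9}$$

The determinant is affine in the weight $e^{-2s}$ of each separate user. Hence

$$-\frac{d}{ds}\,\tfrac12\log F_s(\mathcal S)=\sum_{i\in\mathcal S}\Big(1-\frac{F_s(\mathcal S\setminus\{i\})}{F_s(\mathcal S)}\Big).$$

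By (8) and exchangeability,

$$r(s)=m_1\,\mathbb E\frac{\lambda}{1+\lambda}\in[0,m],\qquad \lambda:=\lambda_{[m_1-1]}(W_{m_1}).\tag{10}$$

### 4) The delays occupy $r(s)$ dimensions

Call the samples $\ell\le D-q-1$ early. Applying $\mathbf T$ to this initial segment preserves its entropy. The early samples of $Y^{(s)}$ therefore carry at most

$$\sum_{\ell\text{ early}}\tfrac12\log\big(2+\operatorname{Var}(\mathbf TS)_\ell\big)=O(n)$$

nats about $S$. Here the variances with $\ell\ge3$ sum to $O(n)$ by Lemma 3(b), and the first two are $O(n^2)$.

There are $\bar\alpha n+o(n)$ other samples. Applying the last inequality of (6) to them alone gives

$$I(S;Y^{(s)})-I(S;Y^{(s')})\le\bar\alpha n(s'-s)+o(nA).$$

Together with (9), this yields

$$G(s)-G(s')\le\int_s^{s'}\big(\bar\alpha n-r(u)\big)\,du+o(nA).\tag{11}$$

### 5) At most $r(s)$ users convey their messages

We prove

$$G(s)\le b\,r(s)+o(nA).\tag{12}$$

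Partition $[m]$ into $J$ batches of sizes $\lfloor m/J\rfloor$ or $\lceil m/J\rceil$. Since the messages are independent,

$$G(s)\le\sum_{\mathcal B}I(W_{\mathcal B};Y^{(s)}\mid W_{[m]\setminus\mathcal B}).$$

Fix a batch $\mathcal B$ and a set $\mathcal S$ of $m_1-1$ users outside it. Condition on all messages outside $\mathcal B$. Call $w\in[M]$ *visible* if $\lambda_{\mathcal S}(w)>J$, and let $p$ be the fraction of visible messages. Markov's inequality and (10) give

$$\mathbb E p\le(1+1/J)\,r(s)/m_1.\tag{13}$$

Let $\mathsf N$ record how often each visible message occurs in $\mathcal B$. Each count has mean $\nu=|\mathcal B|/M\le1$. Comparison with the geometric law bounds its entropy by $\nu(\log\frac1\nu+2)$. Thus

$$H(\mathsf N)\le p\,|\mathcal B|\,\big(b+\log(K/|\mathcal B|)+2\big).\tag{14}$$

Let $U$ be the sum of the $V_i$ over the users in $\mathcal B$ whose messages are not visible. Given $\mathsf N$, it is a sum of at most $|\mathcal B|$ i.i.d. vectors. Its covariance $\mathbf B$ therefore satisfies $\operatorname{tr}(\mathbf Q_{\mathcal S}\mathbf B)\le|\mathcal B|J\le2m$.

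The law of the visible users' sum depends on $W_{\mathcal B}$ only through $\mathsf N$. Given $\mathsf N$, that sum is independent of $(W_{\mathcal B},U,X)$, where $X$ is as in Lemma 4. So is the signal of any user outside $\mathcal B\cup\mathcal S$. Removing these signals can only increase the information. Both parts of Lemma 4 then give

$$I(W_{\mathcal B};Y^{(s)}\mid\mathsf N)\le I(U;U+X\mid\mathsf N)=h(U+X\mid\mathsf N)-h(X)=O(nk).$$

Add (14), average using (13), and sum over the batches:

$$G(s)\le\frac m{m_1}\Big(1+\frac1J\Big)b\,r(s)+O(n\log J)+O(nkJ).$$

Since $b\,r(s)=O(nA)$, this proves (12).

### 6) The differential inequality

Put $g_n(u)=G(uA)/(\bar\alpha nb)$ for $u\in[0,1]$. By (6) and (7), these functions are uniformly bounded and uniformly Lipschitz. A subsequence converges uniformly to a Lipschitz function $g$, and (7) gives $g(0)\ge\rho$ and $g(1)=0$.

Substituting (12) into (11) and passing to the limit, we get

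$$g(u)-g(u')\le\frac1\beta\int_u^{u'}(1-g(v))\,dv,\qquad 0\le u\le u'\le1 .$$

Thus $-g'\le(1-g)/\beta$ almost everywhere, so $(1-g(u))e^{-u/\beta}$ is nonincreasing. Comparing $u=0$ with $u=1$ gives $1-\rho\ge e^{-1/\beta}$. ∎

## Appendix C: Proofs of the Lemmas

### Proof of Lemma 1

Let $L_0=\lceil3L/\delta\rceil$ and $y\ge L_0$. Write each element of $[N']$ uniquely as $h\nu_0$, where all prime factors of $h$ are at most $y$ and all prime factors of $\nu_0$ exceed $y$. Group the elements into classes by $\nu_0$.

A class with $\nu_0>N'/L_0$ has fewer than $L_0$ elements. The total number of classes is $N'\prod_{p\le y}(1-1/p)+O_y(1)$, where the product runs over primes and tends to zero as $y\to\infty$. For a large fixed $y$, these classes therefore hold at most $\delta N'/3$ elements.

The classes with $\nu_0<N'/H_0$ hold at most $N'\sum_h\min\{1/H_0,1/h\}$ elements. Since $\sum_h1/h=\prod_{p\le y}(1-1/p)^{-1}$ is finite, this is at most $\delta N'/3$ for large $H_0$.

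Every other class contains $\nu_0,2\nu_0,\dots,L_0\nu_0$, and all its multipliers are at most $H_0$. Cutting it into blocks of size $L$ wastes a fraction at most $L/L_0\le\delta/3$. ∎

### Proof of Lemma 2

Let $(\mathcal W,\vartheta)$ be given, and let $(\mathcal W',\vartheta')$ be an admissible alternative with $\mathcal W'\ne\mathcal W$. Put $\vartheta_w=0$ for $w\notin\mathcal W$. Round each $\vartheta'_w-\vartheta_w$ to a multiple of $1/\lceil e^{u(w)}\rceil$. This moves the alternative sum by $O(1)$, so it suffices to treat rounded alternatives with a larger constant $r$.

Define the *size* of $w\in\mathcal W\cup\mathcal W'$ as $e^{u(w)}$ if $w$ lies in only one of the two sets. If it lies in both, its size is

$$e^{u(w)}\operatorname{dist}\big(\vartheta'_w-\vartheta_w,\tfrac1{H_0!}\mathbb Z\big).$$

For $h\in[H_0]$, we have $|e^{2\pi jht}-1|\ge\operatorname{dist}(t,\frac1{H_0!}\mathbb Z)$. So the contribution of $w$ to the difference of the two sums has independent entries, each uniform on a disc whose radius is at least the size of $w$.

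Let $s$ be the least element of $\{u_1,u_1+1,\dots\}$ such that all sizes are at most $e^s$. Because $\mathcal W'\ne\mathcal W$, some size is at least $e^{s-1}$. Conditioning on all other codewords shows that the two sums are within distance $r$ with probability $O(e^{-2Ls})$.

Next we count the alternatives with a given $s$. A level with $u_a\le s$ allows $O(e^{m_*(\beta A+u_a)})$ choices. On a level with $u_a>s$, the two sets agree and each phase has $O(e^s)$ choices. Since $m_*=2L\kappa$, the union bound for this $s$ is $O(e^{2L\chi(s)})$, where

$$\chi(s)=\kappa\beta A\,|\{a\in[J]:u_a\le s\}|+\kappa\sum_{a=1}^J\min\{u_a,s\}-s .$$

Between its jumps, $\chi$ decreases, because $J\kappa<1$. By (3), $\chi(u_a)=-a\kappa(\beta'-\beta)A$. Hence $\chi(s)\le-\kappa(\beta'-\beta)A$ for all $s\ge u_1$. There are $O(A)$ values of $s$, so the total probability tends to zero. ∎

### Proof of Lemma 3

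A waveform $x$ has spectrum in $[-\pi,\pi]$. Parseval's identity gives

$$\sum_{\ell\in\mathbb Z}|x^{(i)}(t+\ell)|^2\le\pi^{2i}E\qquad\text{for all }t\text{ and }i\ge0.\tag{15}$$

Let $k$ be the least integer with $k!\ge\pi^{k+1}\sqrt E$. Then $k=O(A/\log A)$. Let $\gamma_w$ be the Taylor polynomial of $\xi_w$ of degree $k$ at zero. By (15), $\|\xi_w-\gamma_w\|\le1$ and $\|\xi'_w-\gamma'_w\|\le1$ on $[0,1]$. This proves (a), and it reduces (b) and (c) to the same statements for $\xi_w$.

For (b), let $t\le-q$. The Cauchy–Schwarz inequality gives

$$|x(t)-x(t-2)|^2\le\Big(\frac2\pi\sum_{p=1}^n\frac{|x_p|}{(q+p)^2}\Big)^2\le\frac{E}{q^3}=O(1/n).$$

Summing over at most $n$ entries proves (b).

For (c), apply the sampling theorem to $x'$:

$$x(t)-x(t-2)=\sum_{p\in\mathbb Z}c_p\,x'(t-p),\qquad c_p=\int_0^2\operatorname{sinc}(u-p)\,du .$$

Pairing $u$ with $u+1$ shows that $c_p=O(1/(1+p^2))$. Thus $\mathbf C=\eta^{-1}(c_{\ell-\ell'})_{\ell,\ell'\in[n]}$ has bounded norm. For $q<\ell\le n-q$, the entry $(\mathbf T\xi_w-\mathbf C\xi_w')_\ell$ contains only terms with $|p|\ge q$. By (15), its square is $O(E/q^3)=O(1/n)$. Summing over $\ell$ proves (c). ∎

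### Proof of Lemma 4

We use two facts about a polynomial $P$ of degree at most $k$ on $[0,1]$:

$$\max|P'|\le2k^2\max|P|,\qquad \log\max|P|\le\int_0^1\log|P|+3k.\tag{16}$$

The first is Markov's polynomial inequality. For the second, it suffices to consider a factor $\theta-a$ with $a\in\mathbb C$. If $a$ is at distance at least $1$ from $[0,1]$, its modulus varies by a factor of at most $2$. Otherwise its maximum is at most $2$ and its geometric mean is at least $1/(2e)$.

**Part (a).** Let $\mathbf V$ and $\dot{\mathbf V}$ have columns $V_i$ and $dV_i/d\theta_i$, for $i\in\mathcal S$. Put $\mathbf R=\mathbf T\mathbf V-\mathbf C\dot{\mathbf V}$.

By Lemma 3, all but $2q$ rows of $\mathbf R$ have total squared norm $O(n)$, and each remaining row has squared norm $O(n^2)$. Hadamard's inequality gives $\log\det(\mathbf I+\mathbf R\mathbf R^\top)=O(n)$. Since $\det\mathbf T=1$,

$$\det\boldsymbol\Gamma=\det(\mathbf T\boldsymbol\Gamma\mathbf T^\top)\le\det\big(4\mathbf I+2\mathbf C\dot{\mathbf V}\dot{\mathbf V}^\top\mathbf C^\top+2\mathbf R\mathbf R^\top\big)\le e^{O(n)}\det(\mathbf I+\dot{\mathbf V}\dot{\mathbf V}^\top).$$

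The last step uses $\|\mathbf C\|=O(1)$ and the inequality $\det(\mathbf I+\mathbf A+\mathbf A')\le\det(\mathbf I+\mathbf A)\det(\mathbf I+\mathbf A')$ for $\mathbf A,\mathbf A'\succeq\mathbf 0$.

By the Cauchy–Binet formula, the last determinant is the sum of the squares of at most $2^{n+m}$ minors of $\dot{\mathbf V}$, including the empty minor $1$. Hence some minor $\Lambda(\theta)$, with rows $\mathcal R$ and columns $\mathcal C$, satisfies

$$\log\max_\theta|\Lambda|\ge\tfrac12\log F_s(\mathcal S)-O(n).$$

If this minor is empty, (a) is immediate. Otherwise, $\Lambda$ has degree at most $k$ in each variable $\theta_i$, $i\in\mathcal C$. Applying (16) to one variable at a time gives

$$\mathbb E\log|\Lambda|\ge\log\max|\Lambda|-3k|\mathcal C| .$$

The minor $\Lambda$ is the Jacobian determinant of the polynomial map $\Psi(\theta_{\mathcal C})=(\sum_{i\in\mathcal C}V_i)_{\mathcal R}$. By Bézout's theorem, each point has at most $k^{|\mathcal C|}$ preimages with $\Lambda\ne0$. The change-of-variables formula shows that $\Psi$ has a density $f_\Psi$ and that $\mathbb E[f_\Psi(\Psi)|\Lambda|]\le k^{|\mathcal C|}$. By Jensen's inequality,

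$$h(\Psi)\ge\mathbb E\log|\Lambda|-|\mathcal C|\log k .$$

Finally, reveal the $\theta_i$ with $i\notin\mathcal C$ and keep only the rows in $\mathcal R$:

$$h(X)-h(Z)=I(\theta_{\mathcal S};X)\ge I(\theta_{\mathcal C};\Psi+Z_{\mathcal R})\ge h(\Psi)-O(n).$$

The last four displays prove (a).

**Part (b).** We use the following result [14, Thm. 4.1 and Cor. 4.4]: for independent, finitely supported random vectors $v_i$, the polynomial $\mathbb E\det(t\mathbf I-\sum_iv_iv_i^\top)$ has only real zeros. By the rank-one update formula, this polynomial depends only on the matrices $\mathbb Ev_iv_i^\top$. The result therefore also holds for bounded vectors.

For $\mathbf A\succ\mathbf 0$, $\mathbf A'\succeq\mathbf 0$ and any subset of the $V_i$, consider

$$f(t)=\mathbb E\det\Big(\mathbf A+t\mathbf A'+\sum_iV_iV_i^\top\Big).$$

This polynomial also has only real zeros. For $\mathbf A'\succ\mathbf 0$, conjugate by $\mathbf A'^{-1/2}$ and write $\mathbf A$ as a sum of deterministic rank-one matrices. The singular case follows by a limit. Since $f>0$ on $[0,\infty)$, we have $f(t)=f(0)\prod_l(1+a_lt)$ with $a_l\ge0$. Thus

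$$f(t)\le f(0)\exp\big(tf'(0)/f(0)\big),\qquad t\ge0.\tag{17}$$

Number the users in $\mathcal S$ as $1,\dots,|\mathcal S|$ and put $\boldsymbol\Sigma_i=\mathbb EV_iV_i^\top$. For weights $z_i\in(0,1]$ to be chosen, define

$$P_i=\mathbb E\det\Big(\mathbf I+\mathbf B+\sum_{l\le i}z_l\boldsymbol\Sigma_l+\sum_{l>i}V_lV_l^\top\Big).$$

By (17) with $\mathbf A=\mathbf I$ and $\mathbf A'=\mathbf B$, we have $P_0\le F_s(\mathcal S)\,e^{\operatorname{tr}(\mathbf Q_{\mathcal S}\mathbf B)}$.

Suppose $z_1,\dots,z_{i-1}$ are chosen, and let $f(t)$ be $P_i$ with $z_i=t$. The rank-one update formula gives $P_{i-1}=f(0)+f'(0)$. Choose $z_i=f(0)/P_{i-1}$. Then (17) gives $P_i\le ef(0)=ez_iP_{i-1}$. By induction,

$$\det\Big(\mathbf I+\mathbf B+\sum_iz_i\boldsymbol\Sigma_i\Big)\le F_s(\mathcal S)\,e^{\,m+\operatorname{tr}(\mathbf Q_{\mathcal S}\mathbf B)}\prod_iz_i.\tag{18}$$

Divide $[0,1]$ into $\lceil2k^2e^{3k}z_i^{-1/2}\rceil$ equal cells, and let $\Theta_i$ be the cell containing $\theta_i$. Then $H(\Theta_i)\le-\frac12\log z_i+O(k)$.

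For any vector $v$, (16) and Jensen's inequality show that the polynomial $v^\top V_i$ varies by at most $(z_i\,v^\top\boldsymbol\Sigma_iv)^{1/2}$ on a cell. Hence $V_i-\mathbb E[V_i|\Theta_i]$ has covariance $\preceq z_i\boldsymbol\Sigma_i$. Reveal the cells, subtract the conditional means, and apply the Gaussian entropy bound:

$$h(U+X)-h(Z)\le\sum_iH(\Theta_i)+\tfrac12\log\det\Big(\mathbf I+\mathbf B+\sum_iz_i\boldsymbol\Sigma_i\Big).$$

On substituting (18), the terms $\log z_i$ cancel, and (b) follows. ∎

## Appendix D: Proofs of Corollary 1 and Proposition 1

### Proof of Corollary 1

Part 1 follows from the two theorems, since $A=\frac12\log n+O(1)$ and $\log K=\log n+O(1)$.

For part 2, fix $\beta>0$, let $b_i\to\infty$, and put $E_i=e^{2b_i/\beta}$. Suppose that $\beta<\beta^*(\rho)$ and $E^*(b_i)>E_i$ for all $i$. Choose increasing $n_i\ge E_i$ at which no code of energy $E_i$ has $\log(M/K)\ge b_i$. Setting $E=E_i$ for $n_i\le n<n_{i+1}$ satisfies (2) and contradicts Theorem 1.

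Suppose instead that $\beta>\beta^*(\rho)$ and $E^*(b_i)<E_i$ for all $i$. Choose increasing $n_i\ge E_i$ from which on such codes exist. The same definition of $E$ contradicts Theorem 2. ∎

### Proof of Proposition 1

Here $\alpha=0$. For the converse, take all delays to be zero. The argument for (5) and the Gaussian entropy bound give

$$(1-\epsilon)K\log(M/K)\le\tfrac n2\log(1+KE/n)+O(n)=nA+O(n).$$

For achievability, fix $0<\beta<\beta'<1/\rho$ and a rational $\rho'$ with $\rho<\rho'<\min\{\mu,1/\beta'\}$. Repeat Appendix A with $J=1$, $\kappa=\rho'$ and $u_1=\rho'\beta'A$. In the decoder and in the definition of confusability, allow only the phases produced by integer delays.

There are then at most $e^{m_*(\beta A+o(A))}$ alternatives, and each is within distance $r$ with probability $O(e^{-2Lu_1})$. The product is $e^{-m_*(\beta'-\beta)A+o(A)}\to0$, which replaces Lemma 2. The rest of Appendix A does not use $\rho'<1$ and is unchanged. ∎
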